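# Loops lower the free energy: finite size corrections to the random field Ising model away from its transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that in the ferromagnetic random field Ising model a loop always lowers the average free energy, and that every finite regular graph has a lower average free energy per spin than the Bethe lattice of the same degree. We then prove that the first finite size correction on random regular graphs is the sum over loops predicted by the replica method. The second result holds at every positive temperature, wherever the thermodynamic susceptibility is finite, and hence for almost every uniform field. Throughout, the couplings are equal and the random fields are i.i.d., of either sign, with finite moments.

## I. Introduction

On a large random regular graph (RRG) of degree $c$, the cavity method describes a disordered system as if it lived on a tree. What distinguishes a finite graph from the tree is its loops. Lucibello, Morone, Parisi, Ricci-Tersenghi and Rizzo [1], following similar work on Erdős–Rényi graphs [2], used replicas and a cavity argument to predict that in the replica symmetric phase

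$$
f(N)=f_0+\frac{f_1}{N}+o\Big(\frac1N\Big),\qquad f_1=\sum_{\ell\ge3}\mathcal N(\ell)\,\Delta\phi_\ell,\qquad \mathcal N(\ell)=\frac{(c-1)^\ell}{2\ell}. \tag{1}
$$

Here $f(N)$ is the average free energy density and $\Delta\phi_\ell$ is the shift caused by one loop of length $\ell$.

We ask whether this shift has a sign. In a $\pm J$ spin glass in zero field it is positive. In the random field Ising model (RFIM) the fields compete with the couplings, and in a single sample the rewiring that creates a loop can move the free energy either way. We show that on average it always moves down. The inequality also holds for any regular graph, however its loops overlap.

The sign gives a way to prove Eq. (1). It allows the long loops to be discarded in one direction, so that only an estimate of the mean is needed in the other. We obtain Eq. (1) for the RFIM whenever the susceptibility is finite. No high temperature condition is needed, and the cavity equation may have several solutions.

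Earlier rigorous work does not reach this order in the presence of random fields. Dembo and Montanari [3] found $f_0$ for fields of one sign, and Ref. [4] finds the fluctuations of the pure ferromagnet on Erdős–Rényi graphs. Constant order terms on RRGs have been obtained by small subgraph conditioning [5]. That method needs $Z$ to be comparable to its mean, which fails with random fields. The use of the FKG inequality to exclude a glassy phase in the RFIM is due to Refs. [6].

The closest precedent for the sign is Ruozzi's inequality [7], which compares a graph with its covers when the fields are repeated on all sheets. Extremality of the tree is also known for several models without disorder [8]. The Bethe lattice of the cavity method has independent fields, and the comparison has to be extended to them. The resulting bound is opposite in direction to the Franz–Leone bound for diluted spin glasses [9].

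In Section II we state the results, and in Section III we prove the sign. In Section IV we compute the mean correction by interpolation. In Section V a probabilistic argument turns the mean into a statement about single graphs. The estimates used along the way are proved in Appendices A–C.

## II. Cavity formalism and results

Fix $c\ge3$ and $J>0$, and put $\theta=\tanh J$. We set $\beta=1$, which loses nothing since $J$ and the fields are arbitrary. For a $c$-regular graph $G$ with $N$ vertices let

$$
Z_G=\sum_\sigma\exp\Big(J\sum_{ij\in E}\sigma_i\sigma_j+\sum_i(h_i+H)\sigma_i\Big).
$$

The $h_i$ are i.i.d. with all moments finite, and $H$ is real. We write $X_\ell(G)$ for the number of loops (cycles) of length $\ell$. Self-edges and multiple edges are allowed, and give loops of length 1 and 2.

The cavity biases on the tree obey

$$
u_{i\to j}=\hat u\Big(h_i+H+\sum_{l\in\partial i\setminus j}u_{l\to i}\Big),\qquad \hat u(x)=\operatorname{artanh}(\theta\tanh x). \tag{2}
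$$

A law $Q$ on $[-J,J]$ is a *solution* if Eq. (2), with independent inputs, reproduces it. Given $Q$, let $r$, $x$ and $y$ denote $h+H$ plus, respectively, $c-2$, $c-1$ and $c$ independent biases. With $x'$ an independent copy of $x$, the Bethe value is

$$
\Phi_H(Q)=\frac c2\,\mathbb E\log\sum_{\sigma,\sigma'}e^{J\sigma\sigma'+x\sigma+x'\sigma'}-(c-1)\,\mathbb E\log2\cosh y .
$$

The solutions form a nonempty compact set. We put $p(H)=\max_Q\Phi_H(Q)$ and $f_0=-p(H)$, and define the excess of a graph by

$$
D(G)=\mathbb E_h\log Z_G-Np(H).
$$

Let $Z^c_\ell$ be the partition function of a closed chain of length $\ell$ in independent fields distributed as $r$, for a maximizing $Q$. The shift of Ref. [1] is $\Delta\phi_\ell=-\Delta_\ell$, where

$$
\Delta_\ell=\mathbb E\log Z^c_\ell-\ell\gamma,\qquad \gamma=\lim_{n\to\infty}n^{-1}\,\mathbb E\log Z^c_n .
$$

**Theorem 1.** *For every $H$, we have $\Delta_\ell>0$ for all $\ell\ge1$, and $D(G)>0$ for every finite $c$-regular graph $G$.*

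The function $p$ is convex, by Proposition 3 below. We call $H$ *noncritical* if the susceptibility is finite there, in the sense that

$$
p(H+s)+p(H-s)-2p(H)=O(s^2)\qquad(s\to0).
$$

**Theorem 2.** *The noncritical values of $H$ form an open set of full measure. At each of them the maximizing $Q$ is unique and the series in Eq. (1) converges. Moreover, for a uniform simple $c$-regular graph $G_N$, with $cN$ even,*

$$
\lim_{L\to\infty}\limsup_{N\to\infty}\ \mathbb E\Big|D(G_N)-\sum_{\ell=3}^L\Delta_\ell X_\ell(G_N)\Big|=0. \tag{3}
$$

*In particular Eq. (1) holds, and all terms of $f_1$ are negative.*

*If $p$ is only differentiable at $H$, then $Q$ is still unique and $\limsup_N N(f(N)-f_0)\le f_1\in[-\infty,0)$.*

Some restriction on $H$ is expected. At coexistence the replica method predicts a correction of order $N^{-1/2}$ [10].

We use two tools. The first concerns the thermal covariances $\Gamma_{ij}=\langle\sigma_i;\sigma_j\rangle$, which are nonnegative by FKG. If $\varphi$ and $\varphi'$ depend on the spins in $A$ and $A'$, then [11]

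$$
|\langle\varphi;\varphi'\rangle|\le\|\varphi\|_\infty\|\varphi'\|_\infty\,\Gamma(A,A'),\qquad \Gamma(A,A')=\sum_{i\in A,\,j\in A'}\Gamma_{ij}. \tag{4}
$$

This is FKG applied to the increasing functions $\|\varphi\|_\infty\sum_A\sigma_i\pm\varphi$ and their analogues for $\varphi'$. Thus two bounded groups of spins are independent up to an error $O(\Gamma(A,A'))$. Adding or deleting a bounded number of edges changes the Gibbs weights by bounded factors, so it multiplies such errors by at most a constant.

The second tool describes the Gibbs measure locally. For a directed edge $a=(i\to j)$, the *cavity law* is the law of $(\sigma_i,\sigma_j)$ with that edge deleted. Let $\kappa_a$ be its covariance, and let $u_a=\operatorname{artanh}(\theta\langle\sigma_i\rangle_{\rm cav})$. The reversed edge is $\bar a$. A graph sequence is *locally tree-like* if $X_\ell=o(N)$ for each $\ell$.

**Proposition 3.** *Let $G_N$ be $c$-regular and locally tree-like, and let $H_N\to H$. Then $N^{-1}\mathbb E_h\log Z_{G_N}(H_N)\to p(H)$. If $p$ is differentiable at $H$, the maximizing $Q$ is unique and the following hold.*

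*(a) Eq. (2) has a solution $u^*$ on the tree in which $u^*_{i\to j}$ has law $Q$ and is a function of the fields on the side of $i$. Around a uniform vertex of $G_N$, the fields and the Gibbs marginals converge jointly in law to those of the tree state defined by $u^*$.*

*(b) Let $\varphi_a$ be a continuous function of the cavity law of $a$, with tree mean $\varphi^*$. Let the weights $|w_a|\le1$ be independent of the fields. Then $\sum_aw_a(\varphi_a-\varphi^*)=o(N)$ outside an event of probability $o(1/N)$.*

The proof is in Appendix A. The limit in (a) is a function of the fields, so it can be approximated by continuous functions of finitely many fields. Hence the convergence holds at all but $o(N)$ locations, and distant locations become independent. In the tree state $\kappa_a=0$ and $u_a=u_a^*$.

## III. The sign of a loop

A 2-lift $\tilde G$ has two spins $\sigma_i,\sigma_i'$ over each vertex of $G$. Each edge is replaced by two parallel edges or by two crossed edges.

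First give the two sheets the same fields. Put $t_i=(\sigma_i+\sigma_i')/2$ and $s_i=(\sigma_i-\sigma_i')/2$. An edge contributes $2J(t_it_j\pm s_is_j)$, with the minus sign if it is crossed, and the fields couple only to $t$. At fixed $t$, expand the exponential in powers of $s$. Every monomial has a nonnegative sum over the allowed $s$, so the total is largest when no edge is crossed:

$$
Z_{\tilde G}(h,h)\le Z_G(h)^2. \tag{5}
$$

This is a case of Ruozzi's inequality [7]. It is strict if exactly one edge is crossed and that edge lies on a loop, as the term with $t=0$ given by that loop shows.

Now let the sheets have independent fields. As a function of the two fields over a vertex, $\Lambda=\log Z_{\tilde G}$ has a nonnegative mixed derivative, by FKG. Therefore

$$
\Lambda(v,v')+\Lambda(v',v)\le\Lambda(v,v)+\Lambda(v',v').
$$

Making these two fields equal can thus only increase the mean. Doing so at each vertex in turn, and using Eq. (5), we obtain

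$$
\mathbb E\log Z_{\tilde G}(h,h')\le2\,\mathbb E\log Z_G(h). \tag{6}
$$

Crossing one edge of a closed chain doubles its length. So $\ell^{-1}\mathbb E\log Z^c_\ell$ decreases strictly along $\ell,2\ell,4\ell,\dots$, and its limit is $\gamma$. This gives $\Delta_\ell>0$.

For a general $G$, take one strict lift, and then a tower of lifts whose girth tends to infinity. Such towers exist by a standard argument [8]. A uniformly random lift has on average as many loops of the shortest length as its base, while the trivial lift has twice as many, so some lift has fewer. Along the tower the mean of $\log Z$ per vertex is nonincreasing by Eq. (6), and it tends to $p(H)$ by Proposition 3. This proves Theorem 1. ∎

## IV. Finite size corrections

We work with a uniform pairing of $cN$ half-edges. The $X_\ell$ then have bounded moments and converge to independent Poisson variables of means $\mathcal N(\ell)$, $\ell\ge1$. Conditioning on $X_1=X_2=0$ gives the simple RRG [12]. Fix $L$ and set

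$$
F(G)=D(G)-\sum_{\ell=1}^L\Delta_\ell X_\ell(G).
$$

We identify a directed edge with the half-edge at its head. The *switch* $G^{ab}$ exchanges the half-edges $a$ and $b$. It replaces $i\to j$ and $i'\to j'$ by $i'\to j$ and $i\to j'$. Let $d(a,b)$ be the least distance between endpoints of the two edges. We call the pair *near* if $d(a,b)<L$, and *far* otherwise.

**Near pairs.** If $p$ is differentiable at $H$, then on locally tree-like graphs

$$
\sum_{\rm near}|F(G^{ab})-F(G)|=o(N). \tag{7}
$$

This is the rewiring argument of Ref. [1]. There are $O(N)$ bounded terms, and by Proposition 3 it suffices to evaluate them on the tree. Two distinct edges at distance $\ell-1$ are the ends of a path with $\ell$ inner vertices. The marginal on this path is an open chain with independent fields, distributed as $x$ at the ends and as $r$ inside.

The switch either reverses the inner segment or closes it into a loop. In the first case $\mathbb E\log Z$ does not change. In the second it changes by

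$$
\mathbb E\log Z_\ell^c+\mathbb E\log Z^o_1-\mathbb E\log Z^o_{\ell+1},
$$

where $Z_n^o$ refers to the open chain with $n$ edges. Summing out an end spin shows that $\mathbb E\log Z^o_n$ is affine in $n$, and its slope must be $\gamma$. The change is therefore $\Delta_\ell$, which proves Eq. (7).

**Interpolation.** We compare two systems of size $N$ with one of size $2N$, as in Refs. [13], but to constant order. Take two blocks of $N$ vertices. Let $\mathbb E_k$ average over the fields and over uniform pairings with exactly $2k$ edges between the blocks. This ensemble is invariant under permutations of half-edges within a block. Its loop counts have bounded moments, so Proposition 3 applies to it.

Put $w_a=1$ for edges inside the first block, $w_a=-1$ for edges inside the second, and $w_a=0$ otherwise. Then $\sum_aw_a=0$. Switching two uniform internal edges of one block preserves the ensemble. Switching one from each block gives the ensemble $k+1$. Hence

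$$
\mathbb E_kF-\mathbb E_{k+1}F=\frac1{2(cN-2k)^2}\,\mathbb E_k\sum_{a,b}w_aw_b\,[F(G^{ab})-F(G)]. \tag{8}
$$

To control the far pairs, define

$$
\chi=1+\frac1N\mathbb E_k\sum_{i,j}\Gamma_{ij},\qquad \chi^{\ge R}=\frac1N\mathbb E_k\sum_{d(i,j)\ge R}\Gamma_{ij}.
$$

Let $\psi(u,u')=\log(1+\theta^{-1}\tanh u\tanh u')$. Its centred version $\bar\psi(u,u')$ is the integral of $\psi$ against $(\delta_u-Q)\otimes(\delta_{u'}-Q)$.

**Proposition 4.** *Let $H_0$ be noncritical. There are a compact interval $I_0$ around $H_0$, on which $p'$ exists and is Lipschitz, and constants $C$ and $\rho<1$, such that the following hold uniformly in $k\le cN/3$ and $H\in I_0$.*

*(a) For each interval $I\subset I_0$ and each $R$,*
$$
\int_I\chi\,dH\le C|I|+o(1),\qquad \int_I\chi^{\ge R}\,dH\le C\rho^R|I|+o(1).
$$

*(b) $\mathbb E_k\sum_a\kappa_a\le C\chi$.*

*(c) For fixed $R\ge L$ and any fixed large $t$,*
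$$
\Big|\frac1N\mathbb E_k\sum_{\rm far}w_aw_b\,\bar\psi(u_a,u_b)\Big|\le CL\rho^L+C\rho^t\chi+C_t\chi^{\ge R}+o(\chi).
$$

*(d) For $k=0$, $|\partial_H\mathbb E_0D|\le C\chi$.*

This is proved in Appendices B and C. Constants do not depend on $L$, $R$, $t$ or $I$ unless a subscript says so. The proposition shows that the noncritical set is open, and convexity gives it full measure. On $I_0$, uniqueness and compactness make $Q$ and $\Delta_\ell$ continuous in $H$.

**Far pairs.** Consider first the loop counts. A far switch removes the short loops through $a$ and through $b$. It can create one only if both edges lay on short loops, which happens for $O(1)$ pairs on average. Since $\sum_{b\text{ far from }a}w_b=O(1)$, the loop counts contribute $O_L(1)$ to the sum in Eq. (8).

Consider next $\log Z$. By Eq. (4), up to an error $O(\Gamma(a,b))$,

$$
\log\frac{Z_{G^{ab}}}{Z_G}=\log\frac{\langle(1+\theta\sigma_{i'}\sigma_j)(1+\theta\sigma_i\sigma_{j'})\rangle}{\langle1+\theta\sigma_i\sigma_j\rangle\langle1+\theta\sigma_{i'}\sigma_{j'}\rangle},
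$$

where the brackets use the product of the two cavity laws. These errors add up, on average, to $O(N\chi^{\ge L})$. Expanding in $\kappa_a$ and $\kappa_b$, the right side becomes

$$
\bar\psi(u_a,u_{\bar b})+\bar\psi(u_b,u_{\bar a})-\bar\psi(u_a,u_{\bar a})-\bar\psi(u_b,u_{\bar b})+\kappa_a\Psi_{ab}+\kappa_b\Psi_{ba}+O(\kappa_a\kappa_b).
$$

Here $\Psi_{ab}$ is a continuous function of the four biases. We could write $\bar\psi$ for $\psi$ because the centring terms cancel. We now sum against $w_aw_b$.

- The first two terms are bounded by Proposition 4(c), since $w_b=w_{\bar b}$.
- The next two depend on one edge only. Their sum over far pairs is minus their sum over near pairs. Its mean is $o(N)$, because $\bar\psi(u_a,u_{\bar a})$ has tree mean zero.
- By Proposition 3(b) and equicontinuity, $\max_a|\sum_bw_b\Psi_{ab}|$ and $\sum_b\kappa_b$ are $o(N)$ outside probability $o(1/N)$. By Proposition 4(b), the last three terms contribute $o(N\chi)$.

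Together with Eq. (7), this gives

$$
N\,|\mathbb E_kF-\mathbb E_{k+1}F|\le C(L\rho^L+\chi^{\ge L}+\rho^t\chi)+C_t\chi^{\ge R}+o(\chi).
$$

Let $F_N$ be the mean of $F$ for a uniform pairing on $N$ vertices. Then $\mathbb E_0F=2F_N$, while $F_{2N}$ is a mixture of the $\mathbb E_kF$. In this mixture $k$ concentrates near $cN/4$, and $k>cN/3$ has exponentially small probability. We sum over $k$ and integrate over $I$ using Proposition 4(a). Letting $N$, then $R$, then $t$ tend to infinity, we find

$$
\limsup_N\int_I|2F_N-F_{2N}|\,dH\le CL\rho^L|I|.
$$

Since $F_N=o(N)$, we have

$$
F_N=\sum_{j\ge0}2^{-j-1}\big(2F_{2^jN}-F_{2^{j+1}N}\big),
$$

so the same bound holds for $\int_I|F_N|\,dH$. By Proposition 4(a) and (d), the mean of $D$ varies on $I$ by at most $C|I|+o(1)$. Shrinking $I$ to $H_0$ yields

$$
\limsup_N\Big|\mathbb ED-\sum_{\ell=1}^L\mathcal N(\ell)\Delta_\ell\Big|\le CL\rho^L\qquad\text{at }H_0. \tag{9}
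$$

This holds for every $L$, so the loop series converges exponentially fast.

## V. Probabilistic argument

Eq. (9) concerns a mean over all pairings. To pass to single graphs, and to simple ones, we use the sign. Assume only that $p$ is differentiable at $H$. We claim that

$$
\mathbb E\max(-F,0)\to0. \tag{10}
$$

Call a loop short if its length is at most $L$, and fix $\varepsilon>0$. Let $A_j$ be the set of pairings that have exactly $j$ short loops, all vertex-disjoint, and satisfy $F<-j\varepsilon$. By Theorem 1, $A_0$ is empty.

Take $G\in A_j$ and an edge $a$ on a short loop. Let $b$ be any of the $cN-O(1)$ directed edges at distance greater than $L$ from all short loops. The graph $G'=G^{ab}$ has lost that loop and gained no short one, and $(a,b)$ is a near pair in $G'$. Either $G'\in A_{j-1}$, or switching this pair back changes $F$ by more than $\varepsilon$.

The map $(G,a,b)\mapsto(G',a,b)$ is injective, and a graph has at most $C_LN$ near pairs. By Eq. (7),

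$$
(cN-O(1))\,\mathbb P(A_j)\le C_LN\,\mathbb P(A_{j-1})+o(N).
$$

So $\mathbb P(A_j)\to0$ for each $j$. The number of short loops is tight, and they are disjoint with high probability. Thus $\max(-F,0)\to0$ in probability. By Theorem 1 it is at most $\sum_{\ell\le L}\Delta_\ell X_\ell$, which is bounded in $L^2$. This proves Eq. (10).

A pairing is simple with probability bounded away from zero. Conditioning Eq. (10) on this event, and letting $L\to\infty$, gives the last statement of Theorem 2. At a noncritical $H$, Eqs. (9) and (10) give $\limsup_N\mathbb E|F|\le CL\rho^L$. The same conditioning then gives Eq. (3). ∎

## VI. Conclusions

Every replica symmetric solution on the Bethe lattice gives an upper bound on the average free energy density of the RFIM on any regular graph of the same degree. This includes the periodic hypercubic lattices. On the RRG it gives $f(N)<f_0$ at every size.

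At noncritical fields the loop picture of Ref. [1] holds graph by graph, once the fields are averaged. In particular $D(G_N)$ converges in law to $\sum_{\ell\ge3}\Delta_\ell\Pi_\ell$, where the $\Pi_\ell$ are independent Poisson variables of means $\mathcal N(\ell)$.

At a continuous transition we obtain only one side of Eq. (1). We have not determined the correction at coexistence, at zero temperature, or with random couplings.

## Appendix A: Local structure of the Gibbs measure

We prove Proposition 3. Put $\chi_i=\sum_j\Gamma_{ij}=\partial_H\langle\sigma_i\rangle$. Then

$$
\int_{\mathbb R}\chi_i\,dH\le2,\qquad \Gamma_{ij}\le\frac{\chi_i}{d(i,j)}. \tag{A1}
$$

For the second bound, let $A$ be a sphere around $i$ with radius between 1 and $d(i,j)$. By the Markov property we may replace $\sigma_j$ by its conditional mean given $\sigma_A$. Eq. (4) then gives $\Gamma_{ij}\le\Gamma(i,A)$, and we sum over the spheres. The bound also holds when some spins are frozen.

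**1. A variational problem.** Let $S(m)$ be the entropy of a spin of mean $m$. Let $g(m,m')$ be the maximum of $J\,\mathbb E\sigma\sigma'$ plus the entropy, over pair laws with means $m,m'$. The Bethe functional is

$$
B_G(m)=\sum_i\big[(h_i+H)m_i-(c-1)S(m_i)\big]+\sum_{ij\in E}g(m_i,m_j).
$$

Ruozzi's theorem [7] says that for binary spins with log-supermodular factors, the partition function is at least the Bethe partition function. Here this reads $\log Z_G\ge B_G(m)$ for all $m$. For a multigraph, apply it to a simple iterated lift and use Eq. (5).

The Hessian of $g$ is minus the inverse covariance matrix of a ferromagnetic pair. So $\partial_m\partial_{m'}g\ge0$, as observed in Refs. [14].

Call a *process* an automorphism-invariant law of $(h_i,m_i)$ on the tree, with i.i.d. fields of the given law and $|m_i|\le1$. Its *value* is the mean of $B$ per vertex. Let $p_*(H)$ be the largest value. It is attained by compactness, and it is convex in $H$.

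Given a process, let $m_i^q$ be the $q$-quantile of $m_i$ conditional on all the fields. This is an equivariant function of the fields. Among couplings with given marginals, the quantile coupling maximizes the mean of a function with nonnegative mixed derivative [15]. So the value of $m$ is at most the average over $q$ of the values of $m^q$. It follows that $p_*$ is approached by continuous equivariant rules that read the fields in a finite ball.

Suppose $p_*$ is differentiable at $H$. Every maximizer then has mean magnetization $p_*'(H)$. If $m$ is a maximizer, so is almost every $m^q$. These are ordered and have equal means, so they coincide, and $m$ is a function of the fields. Applied to a mixture of two maximizers, this shows that the maximizer is unique.

Every solution $Q$ defines a process. Feed independent biases of law $Q$ into a ball, solve Eq. (2), and let the ball grow. Put $y_i=h_i+H+\sum_lu_{l\to i}$, $m_i=\tanh y_i$ and $x_{i\to j}=y_i-u_{j\to i}$. Then

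$$
S(m_i)=\log2\cosh y_i-y_im_i,
$$
$$
g(m_i,m_j)=\log\sum_{\sigma,\sigma'}e^{J\sigma\sigma'+x_{i\to j}\sigma+x_{j\to i}\sigma'}-x_{i\to j}m_i-x_{j\to i}m_j .
$$

The terms linear in $m$ cancel in $B$. So the value is $\Phi_H(Q)$, and $p\le p_*$.

**2. An entropy bound.** Fix the fields. Let $\mathcal S$ be the entropy of the Gibbs measure, and let

$$
\mathcal S_B=\sum_{e\in E}\mathcal S(\sigma_e)-(c-1)\sum_i\mathcal S(\sigma_i).
$$

Let $n$ count the vertices whose $R$-ball is not a tree or which have $|h_i+H|>K$. We claim that, for any $M>0$,

$$
\mathcal S\le\mathcal S_B+Cn+\frac CM\sum_i\chi_i+C_K\frac{NM^2}R. \tag{A2}
$$

Reveal the spins of a Gibbs sample at independent exponential times of rate one, as in Refs. [16]. Let $\mathcal S_t$ and $\mathcal I_t$ be entropy and mutual information in the conditional measure at time $t$. For any set $A$,

$$
\mathcal S_t(\sigma_A)+\int_0^t\sum_i\mathcal I_{t'}(A;i)\,dt'
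$$

is a martingale. Consequently

$$
\mathcal S-\mathcal S_B=\sum_i\mathbb E\int_0^\infty\Big[\mathcal S_t(\sigma_i)+(c-1)\sum_j\mathcal I_t(j;i)-\sum_e\mathcal I_t(e;i)\Big]dt .
$$

Also $\mathbb E\int\sum_j\mathcal I_t(j;i)\,dt\le\log2$, so any one $i$ contributes at most $c\log2$.

Suppose the $R$-ball of $i$ is a tree. For each of its edges use $\mathcal I_t(e;i)\ge\mathcal I_t(j;i)$, where $j$ is the endpoint nearer to $i$. The bracket is then at most $(c-1)\sum_{d(i,j)\ge R}\mathcal I_t(j;i)$. Pairs that contain a large field contribute at most $Cn$ in total.

For the other pairs, the mutual information is at most the squared correlation coefficient, hence at most $C_K\Gamma_{ij}(t)^2$. By Eq. (A1) the sum over $j$ is at most $C_K\chi_i(t)^2/R$. It vanishes once $i$ is revealed. So the time before $\chi_i(t)$ first exceeds $M$ contributes at most $C_KM^2/R$.

Finally, $\chi_i(t)$ is a nonnegative supermartingale, since revealing $j$ lowers its mean by $\Gamma_{ij}\chi_j/\Gamma_{jj}\ge0$. It exceeds $M$ with probability at most $\chi_i/M$, and the expected contribution after that time is at most $c\log2$. This proves Eq. (A2).

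**3. Convergence.** Call a sequence of field configurations on $G_N$ *typical* if $N^{-1}\sum h_i^2$ is bounded and the empirical law of the field-labelled balls converges to that of the i.i.d. tree. By moment bounds and the bounded differences inequality, typicality can be imposed outside events of probability $o(1/N)$. Fix a typical sequence.

Let $R\to\infty$ so slowly that all but $o(N)$ of the $R$-balls are trees. By Eq. (A1) and Markov's inequality, there are shifts $s_N\in[0,R^{-1/8}]$ with two properties at the field $H_N+s_N$.

- We have $\sum_i\chi_i\le CNR^{1/8}$.
- If the edges of a ball of any fixed radius are deleted, the covariances between its distinct boundary spins tend to zero on average over the centre.

For the second property, note that these spins are at distance at least $R$ after the deletion. Their covariance therefore has integral at most $2/R$ over $H$. Summable weights handle all radii at once.

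In Eq. (A2) take $M=R^{1/4}$ and let $K\to\infty$ slowly. We obtain $\log Z\le B_G(m)+o(N)$, where $m$ denotes the true magnetizations. Every local limit of $(h,m)$ is a process, so $\limsup N^{-1}\log Z\le p_*(H)$. Ruozzi's bound, applied to finite-range rules, gives the matching lower bound. Hence $N^{-1}\log Z\to p_*(H)$, with or without the shift, and every such local limit is a maximizer.

Let $p_*$ be differentiable at $H$. By Eq. (4) and the second property, the limiting marginal on each ball is a tree Ising measure with some boundary fields. Its biases obey Eq. (2). A pair law proportional to $e^{J\sigma\sigma'+x\sigma+x'\sigma'}$ is determined by its two means. So these biases $u^*$ are functions of the unique maximizer, and hence of the fields.

The shift can now be removed. The Gibbs measures at $H_N$ and $H_N+s_N$ are stochastically ordered. By convexity both magnetizations per site tend to $p_*'(H)$. A monotone coupling therefore differs at $o(N)$ sites on average.

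For part (b), approximate the tree version of $\varphi_a$ in $L^1$ by a bounded continuous function $\tilde\varphi_a$ of nearby fields. Along typical sequences, $N^{-1}\sum_a|\varphi_a-\tilde\varphi_a|$ is asymptotically as small as we wish. The sum $\sum_aw_a\tilde\varphi_a$ concentrates by bounded differences.

**4. The biases depend on one side only.** Keep $p_*$ differentiable at $H$. Take a uniform pairing and two uniform half-edges $a,b$. Differentiability makes the magnetization per site concentrate under the Gibbs measure, so $\Gamma(a,b)\to0$ in probability. Also $\kappa_a,\kappa_b\to0$. With both edges deleted, their four spins are thus asymptotically independent. Hence $u_a(G^{ab})-u_b(G)\to0$.

Both $G$ and $G^{ab}$ are uniform pairings, so both biases are described by $u^*$. They have the same half-tree behind them and independent half-trees ahead. Therefore $u^*_{i\to j}$ is unchanged when the fields on the side of $j$ are resampled, and it is a function of the side of $i$.

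The inputs of Eq. (2) are then independent. So the law $Q$ of $u^*$ is a solution, with $\Phi_H(Q)=p_*(H)$. It is the only maximizing solution, because the maximizing process is unique and determines its biases. Points of differentiability are dense, so compactness gives $p=p_*$ everywhere. ∎

## Appendix B: Stability of the cavity solution

Let $K(r_1,\dots,r_t)$ be the largest derivative on $[-J,J]$ of the chain map

$$
u\mapsto\hat u\big(r_1+\hat u(r_2+\cdots+\hat u(r_t+u))\big).
$$

The averages $\lambda_t=\mathbb EK$ are submultiplicative.

We have $\hat u'(x)=\sinh2J/(\cosh2J+\cosh2x)$. For small $\eta$, on the strip $|\operatorname{Im}x|\le2\eta$, we get $|\hat u'|\le\theta'<1$ and $|\hat u''/\hat u'|\le C$. Let $\Omega$ be the closed complex $\eta$-neighbourhood of $[-J,J]$. Two trajectories of the chain started in $\Omega$ approach each other geometrically. So the modulus of the derivative of the chain map lies between $K/C$ and $CK$ on all of $\Omega$.

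For a signed measure $\pi$ on $[-J,J]$ we use the Hilbert norm

$$
\|\pi\|^2=\oint_{\partial\Omega}\Big|\int\frac{\pi(du)}{z-u}\Big|^2|dz| .
$$

Weak convergence of probability measures implies convergence in this norm, and $u\mapsto\delta_u$ is Lipschitz. By Cauchy's formula, functions analytic on $\Omega$ or $\Omega^2$ define bounded linear or bilinear forms. For small $\eta$ this includes $\psi$.

**1. Linearization.** Let $n=(c-1)^t$. Let $\mathcal T_t(Q_1,\dots,Q_n)$ be the output law of $t$ generations of Eq. (2) with independent inputs of laws $Q_i$. Let $\mathcal L_t$ push measures of mass zero through the random chain map. For a solution $Q$ and all large $t$,

$$
\mathcal T_t(Q_1,\dots,Q_n)-Q=\sum_i\mathcal L_t(Q_i-Q)+O_t\big(\max_i\|Q_i-Q\|^2\big),\qquad \|\mathcal L_t\|\le C\lambda_t. \tag{B1}
$$

To prove this, telescope twice in the inputs. Each remainder contains two differences $Q_i-Q$, and its other inputs are real. With two inputs in $\Omega$, the output lies within $2\eta\theta'^t\le\eta/2$ of $[-J,J]$. So $(z-\text{output})^{-1}$ is bounded for $z\in\partial\Omega$, and Cauchy's formula bounds the remainder. In a single input this function oscillates by at most $CK$, which bounds $\mathcal L_t$.

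In the same way, $\mathcal M(Q)=\mathbb E\tanh y$ has a bounded linearization with a quadratic remainder.

**2. Finite susceptibility implies stability.** Let $\chi_t^*$ be the mean sum of the covariances between the root and the sites within distance $t$, in the tree state. Covariances are nonnegative, so Proposition 3 and Fatou's lemma give

$$
\int_{-s}^s(s-|s'|)\,\chi^*_t(H_0+s')\,ds'\le p(H_0+s)+p(H_0-s)-2p(H_0).
$$

Let $H_0$ be noncritical. Then $p$ is differentiable there, and all maximizing solutions tend to $Q_{H_0}$ as $H\to H_0$. So $\chi_t^*(H_0)$ is bounded in $t$.

The covariance at distance $t$ equals the thermal variance of the root spin times the derivative of the chain map. That variance is at least $\cosh^{-2}(|h+H|+cJ)$, where the root field $h$ is independent of the chain. The mean covariance is therefore at least $\lambda_t/C$. It follows that $\sum_t(c-1)^t\lambda_t<\infty$ at $H_0$.

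Some term of this series is less than one. By continuity and submultiplicativity,

$$
(c-1)^t\lambda_t\le C\rho^t \tag{B2}
$$

for some $\rho<1$ and all maximizing solutions at fields near $H_0$.

For two such solutions $Q,Q'$, at fields $H,H'$, Eq. (B1) gives

$$
\|Q-Q'\|\le C_t|H-H'|+C\rho^t\|Q-Q'\|+C_t\|Q-Q'\|^2 .
$$

Choose $t$ large and then $I_0$ small. The maximizer $Q_H$ is then unique and Lipschitz on a neighbourhood of $I_0$. Since $p'=\mathcal M(Q_H)$ at points of differentiability, $p'$ exists and is Lipschitz there as well.

**3. Proof of Proposition 4(a).** Differentiate $p'=\mathcal M(\mathcal T_t(Q_H,\dots,Q_H))$. The explicit dependence on $H$ gives $\chi_t^*$, and the dependence through $Q_H$ gives $O(\rho^t)$. So $p''=\chi_t^*+O(\rho^t)$ almost everywhere.

On the finite graph, $\int_I(2N)^{-1}\mathbb E_k\sum_{i,j}\Gamma_{ij}\,dH$ is an increment of the magnetization. It tends to $\int_Ip''\,dH$. Its part from distances less than $R$ tends to $\int_I\chi^*_{R-1}\,dH$. Subtracting gives the claim. ∎

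**4. Disorder covariances on the tree.** Put $\xi_a=\delta_{u_a}-Q$. For any bounded bilinear form $\Theta$ and edges at distance $d$ in the tree state,

$$
|\mathbb E\,\Theta(\xi_a,\xi_b)|\le C\|\Theta\|\,(d+1)\,\rho^d(c-1)^{-d}. \tag{B3}
$$

For distinct edges, both biases are functions of independent variables $z_0,\dots,z_{d+2}$. These are the bias entering the connecting path at one end, the $d+1$ fields $r$ along it, and the bias entering at the other end. Reveal them in this order.

The $j$-th martingale difference of $\xi_a$ has norm at most $CK(z_1,\dots,z_{j-1})$. That of $\xi_b$ has norm at most $C\lambda_{d+1-j}$. Empty chains count as 1. Differences of unequal index contribute zero, so the left side of Eq. (B3) is at most $C\|\Theta\|\sum_j\lambda_{j-1}\lambda_{d+1-j}$. Now use Eq. (B2).

## Appendix C: Correlations between distant edges

We prove Proposition 4(b)–(d), writing $\mathbb E$ for $\mathbb E_k$. The errors are uniform in $k$ and $H$ because Proposition 3 allows arbitrary sequences of both.

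**1. Proof of (b).** Take $a$ uniform, and $b$ uniform in the block of $a$. Then $(G^{ab},a)$ has the law of $(G,a)$. The two edges are disjoint outside probability $O(1/N)$.

Up to an error $O(\Gamma(a,b))$, the new cavity law of $a$ is a normalized product of three $2\times2$ matrices: the old cavity law of $b$, the matrix $e^{J\sigma\sigma'}$, and the old cavity law of $a$. The covariance of a pair law is four times its determinant. Thus

$$
\kappa_a(G^{ab})\le C\kappa_a\kappa_b+C\,\Gamma(a,b).
$$

For $\bar\kappa=N^{-1}\sum_a\kappa_a$ this gives $\mathbb E\bar\kappa\le C\,\mathbb E\bar\kappa^2+C\chi/N$. Since $\bar\kappa=o(1)$ outside probability $o(1/N)$, we get $\mathbb E\bar\kappa\le C\chi/N$.

**2. Local resampling.** We adapt the switching of Ref. [17]. Choose a uniform half-edge $a$. Reveal its edge and the tree $T$ formed by the $t$ generations of vertices behind it. The last generation has $n=(c-1)^t$ further half-edges $a_1,\dots,a_n$.

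Choose independent uniform half-edges $b_i$, each in the block of $a_i$. Exchange every $a_i$ with $b_i$, and draw fresh fields on $T$. If the exploration closes a loop, or if the $b_i$ meet one another, the $a_j$ or the revealed half-edges, change nothing. This has probability $O_t(1/N)$. When the exploration fails, the $b_i$ may be drawn from the block of $a$.

Denote the result by primes. Invariance under permutations within blocks shows that $(G',h',a,(b_i))$ has the law of $(G,h,a,(b_i))$.

Let $\tilde u$ be the output of the tree recursion with the fresh fields and the old biases $u_{b_i}$ as inputs. Put $\tilde\xi=\delta_{\tilde u}-Q$. Then

$$
\mathbb E\|\xi'_a-\tilde\xi\|\le C_t\chi/N. \tag{C1}
$$

To see this, consider in $G$ the $n+1$ groups of spins formed by $T$ with its neighbours and by each edge $b_i$. The $b_i$ are uniform, so by Eq. (4) these groups are independent up to a mean error $C_t\chi/N$. Delete the edges $a$, $a_i$ and $b_i$. By part (b), the two ends of each $b_i$ become independent up to an error of the same order. With exact independence, reconnecting as in $G'$ gives $u'_a=\tilde u$. Only bounded edge factors enter, so the constants do not depend on the fields.

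Let $Y_1,Y_2$ be the empirical laws of $u_b$ over the half-edges of each block. Given $(G,h,a)$, the law of $\tilde u$ is

$$
\mathcal T_t(Y_{\alpha_1},\dots,Y_{\alpha_n}), \tag{C2}
$$

where $\alpha_i$ is the block of $b_i$.

**3. Proof of (c).** Allow any weights $|w_b|\le1$ that depend only on the blocks of the tail and head of $b$. Put $W=N^{-1}\sum_bw_b\xi_b$. Let $\mathcal E$ be the sum of $\mathbb E\|W\|^2$ over the four indicator weights. Every such $W$, and each $Y_\alpha-Q$, has mean square norm at most $C\mathcal E$. By Proposition 3(b), their norms are $o(1)$ outside probability $o(1/N)$.

Let $\Theta$ be a bounded bilinear form. Resampling preserves the law and the weight $w_a$, so

$$
N\,\mathbb E\,\Theta(W,W)=2cN\,\mathbb E\,w_a\big[\Theta(\xi_a'-\tilde\xi,W)+\Theta(\tilde\xi,W)+\Theta(\xi_a',W'-W)\big]. \tag{C3}
$$

By Eq. (C1), the first term contributes $o(\chi)$. By Eqs. (C2), (B1) and (B2), the second contributes at most $(C\rho^t+o(1))N\mathcal E+o(1)$ in absolute value.

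In the third term write $N(W'-W)=\sum_b(w_b'\xi_b'-w_b\xi_b)$. Let $U$ consist of $T$ and the endpoints of $a$, the $a_i$ and the $b_i$. Deleting these edges from $G$ or from $G'$ leaves the same system outside $T$. So if $d(b,U)\ge R$, then $w'_b=w_b$, and Eq. (4) gives

$$
\|\xi'_b-\xi_b\|\le C_t\big[\Gamma(U,b)+\Gamma'(U,b)\big].
$$

Given either system, each vertex lies in $U$ with probability at most $C_t/N$. These $b$ therefore contribute at most $C_t\chi^{\ge R}$.

There remain boundedly many $b$ within distance $R$ of $U$. With high probability they form $n+1$ distant trees in each graph. We condition on the graphs and the chosen half-edges, and evaluate the averages over the fields by Proposition 3(a), with error $o(1)$.

- In $G'$, only the tree containing $a$ contributes. The terms with $d(a,b)<L$ give exactly the near part of the left side of Eq. (C3), by equality in law. The others give $O(L\rho^L)$ by Eq. (B3).
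- In $G$, replace $\xi'_a$ by $\tilde\xi$. In the limit this is centred and independent of the old tree around $T$. For $b$ in the tree of $b_i$, averaging over the fresh fields and the other inputs turns $\tilde\xi$ into $\mathcal L_t\xi_{b_i}$. By Eq. (B3), the total is $O(n\lambda_t)=O(\rho^t)$.

We have shown that

$$
\Big|\frac1N\mathbb E\sum_{\rm far}w_aw_b\,\Theta(\xi_a,\xi_b)\Big|\le CL\rho^L+C\rho^t(1+N\mathcal E)+C_t\chi^{\ge R}+o(\chi+N\mathcal E). \tag{C4}
$$

First take for $\Theta$ the inner product, with indicator weights and $L=R=1$. The near pairs add only a constant. For $t$ large enough, the terms in $N\mathcal E$ can be absorbed on the left, and $N\mathcal E\le C\chi$ follows. Now take for $\Theta$ the form defined by $\psi$. Eq. (C4) becomes part (c).

**4. Proof of (d).** For $k=0$ the two blocks are independent copies. Let $\bar Y=\mathbb EY_1=\mathbb EY_2$. Averaging Eqs. (C1) and (C2), and using Eq. (B1), we find

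$$
\bar Y-Q=n\mathcal L_t(\bar Y-Q)+O_t(\mathcal E+\chi/N).
$$

For large $t$ this gives $\|\bar Y-Q\|\le C\chi/N$.

Apply the same resampling to a single uniform vertex $i$ and its $c$ half-edges. The argument for Eq. (C1) gives

$$
\mathbb E\langle\sigma_i\rangle=\mathbb E\mathcal M(Y_1)+O(\chi/N)=p'(H)+O(\chi/N).
$$

Summing over the $2N$ vertices proves (d). ∎
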